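\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ox}{\overline{x}}

\begin{document}

\title{Multipoint Characterizations of Strong Quasiconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We extend the characterization of strong quasiconvexity due to Hadjisavvas and
Lara from three collinear points to arbitrary finite families of points. In
inner product spaces, their necessary condition gains a sharp logarithmic term,
and the conclusion of their converse becomes a sharp Jensen inequality with a
variance term. This inequality holds in every normed space if its constant is
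divided by $5$, and it holds with the full constant only in inner product
spaces. As consequences, we determine the spaces in which strongly quasiconvex
functions are separated from their upper bounds by strongly convex functions,
and we find the optimal bound for the radius of sublevel sets in Hilbert spaces.

\medskip

\noindent{\small \emph{Keywords}: Strong quasiconvexity; Jensen inequality;
Inner product spaces}

\medskip

\noindent \textbf{Mathematics Subject Classification:} 26B25; 46C15; 90C26.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real normed space, $C\subseteq X$ is convex and
$h:C\rightarrow\R$ is a function. By a theorem of Vladimirov, Nesterov and
Chekanov \cite{VNC}, if $h$ is differentiable and strongly quasiconvex with
modulus $\gamma>0$, then for all $x,y\in C$,
\begin{equation}
h(x)\leq h(y)~\Longrightarrow~\langle\nabla h(y),y-x\rangle\geq
\frac{\gamma}{2}\nm{y-x}^{2}, \label{grad}
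\end{equation}
and \eqref{grad} gives back strong quasiconvexity with modulus
$\frac{\gamma}{2}$. Hadjisavvas and Lara pointed out a gap in the original proof
of the converse, and derived both statements from the following result, which
involves only function values.

\begin{theorem}\label{th:HL}
{\rm (\cite[Theorem 4]{HL})} Strong quasiconvexity with modulus $\gamma$ implies
that, whenever $x,y\in C$, $0<t\leq1$ and $z=x+t(y-x)$,
\begin{equation}
h(x)\leq h(z)~\Longrightarrow~h(z)\leq h(y)-\frac{\gamma}{4}(1-t^{2})
\nm{y-x}^{2}. \label{three}
\end{equation}
For functions that are continuous along segments, this condition in turn implies
strong quasiconvexity with modulus $\frac{\gamma}{2}$.
\end{theorem}

The loss of the factor $\frac12$ has since been removed: by Bao and Nam
\cite[Theorem 3.2]{BN} for condition \eqref{grad}, and by Matos Ascona, Huaccha
Neyra, Santa Cruz Calder\'on and L\'opez-L\'azaro \cite[Theorem 3.1 and
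Corollary 3.3]{MHSL} for its Dini version and for \eqref{three}, under
continuity along segments.

All these results deal with one line at a time. For strongly convex functions
one also has a Jensen inequality with a variance term, which applies to points
in arbitrary position and is valid for every norm (see \cite{MN} and
\eqref{sc-jensen} below). Its natural counterpart for a strongly quasiconvex
function and a convex combination $\ox=\sum_{i=1}^n\lambda_ix_i$ is
\begin{equation}
h(\ox)\leq\max_{i}h(x_i)-\frac{\gamma}{2}\sum_{i=1}^{n}\lambda_i
\nm{x_i-\ox}^{2}. \label{jensen}
\end{equation}
For $n=2$ this is the definition of strong quasiconvexity, and so it is the
conclusion reached in \cite{BN,MHSL}. For $n=3$ it may already be false.

\begin{example}\label{ex:max}
Equip $\R^2$ with the maximum norm, and let $h(u,v)=u^2+3v$ on the triangle with
vertices $(\pm1,0)$ and $(0,\frac13)$. If $x=(u',v')$, $y=(u,v)$ and
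$h(x)\leq h(y)$, then
\[
\langle\nabla h(y),y-x\rangle=(u-u')^2+|h(y)-h(x)|\geq\nm{y-x}^2,
\]
because $|v-v'|\geq|u-u'|$ implies $|h(y)-h(x)|\geq|v-v'|\geq|v-v'|^2$. By
Theorem \ref{th:BN} below, $h$ is strongly quasiconvex with modulus $2$. It
equals $1$ at the vertices. With the weights $\frac14,\frac14,\frac12$, the
left-hand side of \eqref{jensen} is $\frac12$ and the right-hand side is
$\frac12-\frac1{72}$.
\end{example}

In this note we strengthen both parts of Theorem \ref{th:HL} to statements about
any number of points, in every normed space and with no regularity assumption
(Theorem \ref{th:main}). In an inner product space, the point $x$ in
\eqref{three} may be replaced by a family with barycenter $x$, and the estimate
then improves by $\frac\gamma2\ln\frac1t$ times the variance of the family.
Conversely, \eqref{three} implies \eqref{jensen} for all $n$. Both estimates are
sharp. For a general norm, \eqref{three} implies \eqref{jensen} with
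$\frac{\gamma}{10}$ in place of $\frac\gamma2$, whatever the dimension and the
number of points.

We then show that the failure in Example \ref{ex:max} occurs for every norm that
is not induced by an inner product, and we determine the spaces in which a
strongly convex function of proportional modulus can always be inserted between
$h$ and a constant upper bound (Theorem \ref{th:spaces}). The closest results of
this kind that we know are the characterizations of inner product spaces by
strongly convex functions in \cite{NP}, and the links between moduli of
convexity of power type $2$ and uniformly convex functions \cite{BGHV} or
strongly quasiconvex norms \cite{NS}. We end with a sharp companion to the
quadratic growth property of \cite{HL,NS}.

\section{Preliminaries}

Following Polyak \cite{P}, we call $h$ strongly quasiconvex with modulus
$\gamma>0$ if
\[
h(x+t(y-x))\leq\max\{h(x),h(y)\}-\frac{\gamma}{2}t(1-t)\nm{y-x}^{2}
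\]
for all $x,y\in C$ and $t\in[0,1]$. It is strongly convex with modulus $\gamma$
if the same holds with $(1-t)h(x)+th(y)$ in place of the maximum, and strictly
quasiconvex if $h(z)<\max\{h(x),h(y)\}$ whenever $x\neq y$ and
$z\in\,]x,y[$. We write $S_c=\{x\in C:h(x)\leq c\}$.

A \emph{family} $\mu=(x_i,\lambda_i)_{i=1}^n$ in a set consists of finitely many
points $x_i$ of the set and weights $\lambda_i>0$ with sum $1$. We put
\[
\ox=\sum_i\lambda_ix_i,\qquad D_\mu(w)=\sum_i\lambda_i\nm{w-x_i}^2,\qquad
\Var(\mu)=D_\mu(\ox),
\]
and call $\ox$ the barycenter and $\Var(\mu)$ the variance of $\mu$. For a linear
subspace $Y\subseteq X$, let $K(Y)$ be the least $K\geq1$ such that
\begin{equation}
\nm{w-\ox}^2+\Var(\mu)\leq K\,D_\mu(w) \label{K}
\end{equation}
for all families $\mu$ in $Y$ and all $w\in Y$. Always $K(Y)\leq5$, since
$\nm{w-\ox}^2\leq D_\mu(w)$ by convexity and
$\Var(\mu)^{1/2}\leq D_\mu(w)^{1/2}+\nm{w-\ox}$ by Minkowski's inequality. If $Y$
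is an inner product space, in particular if $\dim Y\leq1$, then \eqref{K} is an
identity with $K=1$. We write $K_\mu$ for the constant of the subspace spanned
by the differences $x_i-x_j$.

If $g$ is strongly convex with modulus $\gamma$ on $C$, then every family $\mu$
in $C$ satisfies
\begin{equation}
g(\ox)\leq\sum_i\lambda_ig(x_i)-\frac\gamma2\Var(\mu). \label{sc-jensen}
\end{equation}
Indeed, for $0<s<1$,
\[
g(\ox)\leq\sum_i\lambda_ig(\ox+s(x_i-\ox))\leq(1-s)g(\ox)
+s\sum_i\lambda_ig(x_i)-\frac\gamma2s(1-s)\Var(\mu),
\]
and it suffices to subtract $(1-s)g(\ox)$, divide by $s$ and let
$s\rightarrow0$.

The next result will serve only to check that certain explicit functions are
strongly quasiconvex.

\begin{theorem}\label{th:BN}
{\rm (\cite[Theorem 3.2]{BN})} A G\^ateaux differentiable function that
satisfies \eqref{grad} on an open convex set is strongly quasiconvex there with
modulus $\gamma$.
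\end{theorem}

If the function is continuous on the closure of the set, the conclusion clearly
extends to the closure.

We also need two classical facts. The first is Chebyshev's alternation theorem
\cite{Ch}: a continuous $\pi$-periodic function $F$ has a best uniform
approximation of the form $P(\theta)=a_0+a_1\cos2\theta+a_2\sin2\theta$, and
$F-P$ takes the values $\pm\max|F-P|$ with alternating signs at four points of
$[0,\pi[$. For the second, recall that a norm $N$ has modulus of convexity of
power type $2$ if, for some $a>0$, one has $1-N(\frac{x+y}{2})\geq aN(x-y)^2$
whenever $N(x),N(y)\leq1$. In that case $N^2$ is strongly convex on the whole
space (this is \cite{Xu}, applied to the completion).

\section{Main Results}

We begin with the multipoint form of Theorem \ref{th:HL}. In the statement
below, $(b)$ is the case $n=1$ of $(c)$, and $(a)$ is the case $n=2$ of $(d)$.

\begin{theorem}\label{th:main}
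Let $h$ be any real function on a convex subset $C$ of a normed space, and let
$\gamma>0$. The following assertions are equivalent:
\begin{enumerate}
\item[$(a)$] $h$ is strongly quasiconvex with modulus $\gamma$.

\item[$(b)$] \eqref{three} holds for all $x,y\in C$ and $z=x+t(y-x)$,
$0<t\leq1$.

\item[$(c)$] For every family $\mu$ in $C$, every $y\in C$ and
$z=\ox+t(y-\ox)$, $0<t\leq1$,
\[
\max_ih(x_i)\leq h(z)~\Longrightarrow~h(z)\leq h(y)-\frac\gamma2\int_t^1
D_\mu\big(\ox+s(y-\ox)\big)\,\frac{ds}{s}.
\]

\item[$(d)$] For every family $\mu$ in $C$,
\[
h(\ox)\leq\max_ih(x_i)-\frac{\gamma}{2K_\mu}\Var(\mu).
\]
\end{enumerate}
In particular, each of them implies that for every family $\mu$ in $C$,
\begin{equation}
h(\ox)\leq\max_ih(x_i)-\frac{\gamma}{10}\Var(\mu). \label{universal}
\end{equation}
\end{theorem}

\begin{proof}
For $n=1$ the integral in $(c)$ equals $\frac12(1-t^2)\nm{y-x_1}^2$, so
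$(c)\Rightarrow(b)$. For $n=2$ we have $K_\mu=1$ and
$\Var(\mu)=\lambda_1\lambda_2\nm{x_1-x_2}^2$, so $(d)\Rightarrow(a)$. It remains
to assume either $(a)$ or $(b)$ and to prove both $(c)$ and $(d)$.

\emph{Step 1: a short move towards a point.} We claim that $h$ is strictly
quasiconvex and that, for $x,y\in C$ and $0<\varepsilon<\frac12$,
\begin{equation}
h(x+\varepsilon(y-x))\leq\max\{h(x),h(y)\}-\frac\gamma2\varepsilon
(1-2\varepsilon)\nm{y-x}^2. \label{short}
\end{equation}
Under $(a)$ this is clear. Assume $(b)$ and let $x\neq y$. For $z\in\,]x,y[$,
either $h(z)<h(x)$ or, by \eqref{three}, $h(z)<h(y)$. Thus $h$ is strictly
quasiconvex. Put $x'=x+\varepsilon(y-x)$ and $y'=y+\varepsilon(x-y)$. If
$h(y')\leq h(x')$, then \eqref{three}, applied to $x'\in\,]y',x[$, gives
\[
h(y')\leq h(x')\leq h(x)-\frac\gamma4\big((1-\varepsilon)^2-
(1-2\varepsilon)^2\big)\nm{y-x}^2.
\]
Otherwise the same holds with $x,x'$ and $y,y'$ interchanged. As
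$(1-\varepsilon)^2-(1-2\varepsilon)^2\geq2\varepsilon(1-2\varepsilon)$, we obtain
\eqref{short} in both cases.

\emph{Step 2: a short move towards a barycenter.} Let $\mu$ be a family in $S_c$
and let $w\in S_c$ satisfy $D:=D_\mu(w)>0$. Let $\ell>0$ be a lower bound for
those of the numbers $d_j=\nm{w-x_j}^2$ that are not zero. Then, for
$0<\delta<\frac\ell2$,
\begin{equation}
h\Big(w+\frac{\delta}{D}(\ox-w)\Big)\leq c-\frac\gamma2\delta
\Big(1-\frac{2\delta}{\ell}\Big). \label{move}
\end{equation}
Indeed, we have the convex combination
\[
w+\frac{\delta}{D}(\ox-w)=\sum_{j:\,d_j>0}\frac{\lambda_jd_j}{D}
\Big(w+\frac{\delta}{d_j}(x_j-w)\Big).
\]
By \eqref{short} with $\varepsilon=\delta/d_j$, the value of $h$ at each point
$w+\frac{\delta}{d_j}(x_j-w)$ is at most the right-hand side of \eqref{move}.
Hence \eqref{move} follows from quasiconvexity.

\emph{Step 3: proof of $(c)$.} Suppose that $\max_ih(x_i)\leq h(z)$, and set
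$w_s=\ox+s(y-\ox)$ and $g(s)=h(w_s)$. The function $g$ is nondecreasing on
$[t,1]$. This is trivial if $y=\ox$. Otherwise, by strict quasiconvexity,
$g(0)\leq g(s)$ implies $g(s)<g(s')$ whenever $0<s<s'\leq1$. Since
$g(0)\leq\max_ih(x_i)\leq g(t)$, we can apply this first to $s=t$ and then to
every $s\in\,]t,1[$.

Let $s\in\,]t,1[$ be a point at which $g$ is differentiable, and let
$D=D_\mu(w_s)$. If $D>0$, then \eqref{move} with $w=w_s$ and $c=g(s)$ gives, for
small $\delta>0$,
\[
g(s)-g\Big(s-\frac{s\delta}{D}\Big)\geq\frac\gamma2\delta
\Big(1-\frac{2\delta}{\ell}\Big).
\]
Therefore $g'(s)\geq\frac{\gamma}{2s}D_\mu(w_s)$, which is also true if $D=0$.
By Lebesgue's theorem on monotone functions, $g$ is differentiable almost
everywhere on $[t,1]$ and $g(1)-g(t)\geq\int_t^1g'(s)\,ds$. This proves $(c)$.

\emph{Step 4: proof of $(d)$.} Put $K=K_\mu$. After a translation, $\ox=0$, so
that \eqref{K} is available in the linear span of the $x_i$. The vectors
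$\lambda'\geq0$ with $\sum_i\lambda_i'=1$ and $\sum_i\lambda_i'x_i=0$ form a
polytope. The linear function $\sum_i\lambda'_i\nm{x_i}^2$ attains its maximum
at a vertex of this polytope, and the points that carry positive weight at a
vertex are affinely independent. Keeping $K$ fixed, we may therefore assume that
the $x_i$ are affinely independent. The case $n=1$ is trivial, so let $n\geq2$;
then $V_0:=\Var(\mu)>0$. Observe that
\begin{equation}
sx_i\neq s'x_j\qquad\text{for }i\neq j\text{ and }s,s'\in\,]0,1], \label{rays}
\end{equation}
because the $i$th barycentric coordinates of these points are
$s+(1-s)\lambda_i>\lambda_i$ and $(1-s')\lambda_i<\lambda_i$.

We shall move all the points towards $0$, each at its own speed, and change the
weights so that the barycenter stays at $0$. Let $\delta>0$, and let
$\nu=(p_i,\alpha_i)_{i=1}^n$ be a family in the span of the $x_i$, with
barycenter $0$ and variance $V>0$. Set $\theta_i=\delta/D_\nu(p_i)$. By
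\eqref{K},
\begin{equation}
\theta_i\big(\nm{p_i}^2+V\big)\leq K\delta. \label{theta}
\end{equation}
Suppose that $\theta_i\leq\theta<1$ for all $i$, and replace $\nu$ by the family
\begin{equation}
p_i'=(1-\theta_i)p_i,\qquad\alpha_i'=\frac{\alpha_i}{Z(1-\theta_i)},\qquad
\text{where }Z=\sum_j\frac{\alpha_j}{1-\theta_j}\geq1. \label{update}
\end{equation}
Its barycenter is $0$. Since $\sum_i\alpha_i(V-\nm{p_i}^2)=0$, its variance $V'$
satisfies
\[
Z(V-V')=\sum_i\alpha_i\Big(\frac{V}{1-\theta_i}-(1-\theta_i)\nm{p_i}^2\Big)
=\sum_i\alpha_i\theta_i\Big(\frac{V}{1-\theta_i}+\nm{p_i}^2\Big).
\]
In view of \eqref{theta},
\begin{equation}
V'\geq V-\frac{K\delta}{1-\theta}. \label{loss}
\end{equation}

Now fix $0<\eta<V_0/2$ and define $T=(V_0-2\eta)/K$, $\sigma=e^{-2KT/\eta}$ and
\[
\ell=\min\big\{\nm{sx_i-s'x_j}^2:i\neq j,\ s,s'\in[\sigma,1]\big\}.
\]
By \eqref{rays}, $\ell>0$. Let the integer $N$ be so large that $\delta=T/N$ and
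$\theta=K\delta/\eta$ satisfy
\[
\delta<\frac\ell2,\qquad\theta\leq\frac12,\qquad\frac{KT}{1-\theta}\leq KT+\eta.
\]
Starting from $\mu$, we can perform \eqref{update} $N$ times. Indeed, as long as
the variance is at least $\eta$, \eqref{theta} gives $\theta_i\leq\theta$, and by
\eqref{loss} the variance after $k\leq N$ steps is at least
$V_0-KT/(1-\theta)\geq\eta$. At every stage $p_i=s_ix_i$, with
$1\geq s_i\geq(1-\theta)^N\geq e^{-2\theta N}=\sigma$, so
$\nm{p_i-p_j}^2\geq\ell$ for $i\neq j$. Thus \eqref{move} applies to the current
family, with $w=p_i$ and $c=\max_jh(p_j)$. It shows that every step lowers
$\max_ih(p_i)$ by at least $\frac\gamma2\delta(1-2\delta/\ell)$. The last family
has barycenter $0$, and therefore
\[
h(0)\leq\max_ih(x_i)-\frac\gamma2T\Big(1-\frac{2T}{N\ell}\Big).
\]
As $\ell$ does not depend on $N$, we obtain $(d)$ by letting
$N\rightarrow\infty$ and then $\eta\rightarrow0$. Finally, \eqref{universal}
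follows from $K_\mu\leq5$.
\end{proof}

\begin{remark}
For functions that are continuous along segments, $(a)\Leftrightarrow(b)$ is
\cite[Corollary 3.3]{MHSL}. Three devices of the proof have one-dimensional
precedents: the accumulation of many short moves \cite{HL,NS}, the comparison of
a point with its mirror image in a segment \cite[Lemma 3.1]{MHSL}, and the
control of the two ends of a sublevel interval through a single potential
\cite[Lemma 3.1]{BN}. Here the potential is the variance of the reweighted
family \eqref{update}.
\end{remark}

In inner product spaces the conditions become explicit, and they lead to a
description of strong quasiconvexity in terms of strong convexity.

\begin{theorem}\label{th:inner}
Let $h$ be any real function on a convex subset $C$ of an inner product space.
Each of the following assertions is equivalent to the strong quasiconvexity of
$h$ with modulus $\gamma$, and hence to condition \eqref{three}:
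\begin{enumerate}
\item[$(a)$] For every family $\mu$ in $C$, every $y\in C$ and
$z=\ox+t(y-\ox)$, $0<t\leq1$, such that $\max_ih(x_i)\leq h(z)$,
\begin{equation}
h(z)\leq h(y)-\frac\gamma4(1-t^2)\nm{y-\ox}^2-\frac\gamma2\Var(\mu)\ln\frac1t.
\label{log}
\end{equation}

\item[$(b)$] Every family in $C$ satisfies the Jensen inequality \eqref{jensen}.

\item[$(c)$] Every nonempty sublevel set $S_c$ is convex and carries a function
$g$, strongly convex with modulus $\gamma$, such that $h\leq g\leq c$ on $S_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $K_\mu=1$ and $D_\mu(\ox+s(y-\ox))=s^2\nm{y-\ox}^2+\Var(\mu)$. So $(a)$ and
$(b)$ are assertions $(c)$ and $(d)$ of Theorem \ref{th:main}.

Assume $(b)$. Then $S_c$ is convex. For $z\in S_c$, let $M(z)$ be the supremum of
$\sum_i\lambda_i\nm{x_i}^2=\nm{z}^2+\Var(\mu)$ over the families $\mu$ in $S_c$
with barycenter $z$. By \eqref{jensen},
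\[
0\leq M(z)-\nm{z}^2\leq\frac2\gamma\big(c-h(z)\big).
\]
The function $M$ is concave, because two families with barycenters $z$ and $z'$
can be merged, with their weights multiplied by $1-t$ and $t$, into a family
with barycenter $(1-t)z+tz'$. Hence $g=c+\frac\gamma2(\nm{\cdot}^2-M)$ has the
properties required in $(c)$.

Conversely, assume $(c)$. Given $x,y\in C$ and $t\in[0,1]$, the choice
$c=\max\{h(x),h(y)\}$ gives
$h(x+t(y-x))\leq g(x+t(y-x))\leq c-\frac\gamma2t(1-t)\nm{y-x}^2$.
\end{proof}

Inequality \eqref{jensen} cannot be improved for any affinely independent points
and any weights: if $m$ is equidistant from the $x_i$, then
$h=\frac\gamma2\nm{\cdot-m}^2$ gives equality. The next example shows that
\eqref{log} is sharp too, for all $t$ and all positive values of $\nm{y-\ox}$ and
$\Var(\mu)$.

\begin{example}
Let $a>0$ and $m(s)=s-a^2/s$, an increasing diffeomorphism of $]0,\infty[$ onto
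$\R$. On the half-plane $\{p=(u,v):u>0\}$ of the Euclidean plane, define
$s=s(p)>0$ and $h$ by
\[
\nm{p}^2-a^2=m(s)\,u,\qquad h(p)=\frac{s^2}{2}+a^2\ln s.
\]
We have $u\leq s$ since $m(u)\leq m(s)$, and differentiation gives
$\nabla h(p)=\frac su\big(2p-(m(s),0)\big)$. If $x=(u',v')$ satisfies
$h(x)\leq h(p)$, then $\nm{x}^2-a^2\leq m(s)u'$, so
\[
\langle\nabla h(p),p-x\rangle=\frac su\Big(\nm{p-x}^2+m(s)u'-\nm{x}^2+a^2\Big)
\geq\nm{p-x}^2.
\]
By Theorem \ref{th:BN}, $h$ is strongly quasiconvex with modulus $2$. For $b>0$
and $0<t<1$, the points $y=(b,0)$ and $z=(tb,0)$ satisfy
\[
h(y)-h(z)=\frac12(1-t^2)b^2+a^2\ln\frac1t.
\]
For small $\varepsilon>0$, the level curve of $h$ through $z$ contains two points
$(\varepsilon,\pm a_\varepsilon)$, and $a_\varepsilon\rightarrow a$ as
$\varepsilon\rightarrow0$. Give them equal weights. Then
$\Var(\mu)\rightarrow a^2$, $\nm{y-\ox}\rightarrow b$, and
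$z=\ox+t_\varepsilon(y-\ox)$ with $t_\varepsilon\rightarrow t$. Thus \eqref{log}
becomes an equality in the limit.
\end{example}

We now determine how far Theorem \ref{th:inner} depends on the norm. Say that
$X$ has the \emph{sandwich property with constant} $\kappa\in\,]0,1]$ if the
following holds: whenever $h$ is strongly quasiconvex with modulus $\gamma$ on a
convex subset of $X$, every nonempty $S_c$ carries a function $g$, strongly
convex with modulus $\kappa\gamma$, such that $h\leq g\leq c$ on $S_c$.

\begin{theorem}\label{th:spaces}
Let $X\neq\{0\}$ be a normed space.
\begin{enumerate}
\item[$(a)$] If $X$ is not an inner product space, then there is a continuous
function on a triangle in $X$ that is strongly quasiconvex with modulus
$\gamma=2$ and violates \eqref{jensen} with $n=3$.

\item[$(b)$] $X$ has the sandwich property with constant $1$ if and only if it is
an inner product space.

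\item[$(c)$] $X$ has the sandwich property with some constant if and only if it
admits an equivalent norm with modulus of convexity of power type $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$ By the Jordan--von Neumann theorem, $X$ contains a plane whose norm is not
Euclidean, so we may take $X=\R^2$. We shall start from a quadratic function on
a suitable triangle and lower it near one vertex.

\emph{Step 1: the triangle.} Let $e(\theta)=(\cos\theta,\sin\theta)$, and apply
the alternation theorem to $F(\theta)=\nm{e(\theta)}^2$. Since the norm is not
Euclidean, $E=\max|F-P|>0$. The function $P+E\geq F$ is the restriction to the
unit circle of a positive definite quadratic form. We thus get a Euclidean norm
$|\cdot|\geq\nm{\cdot}$ and four lines through $0$ on which, in cyclic order,
the inequality is alternately an equality and strict. After a linear change of
coordinates, $|\cdot|$ is the usual Euclidean norm, with inner product
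$\langle\cdot,\cdot\rangle$.

Call a vector $u\neq0$ \emph{tight} if $\nm{u}=|u|$. The open set $\Omega$ of
those $\theta$ for which $e(\theta)$ is not tight has at least two components
modulo $\pi$. After a rotation, one component is $]0,\omega[$, so that $e(0)$ and
$e(\omega)$ are tight, and there is $\beta\in\Omega\,\cap\,]\omega,\pi[$. Choose
$\alpha\in\,]0,\omega[$ so small that $\alpha+\beta\in\Omega$, and consider
\[
y=(0,0),\qquad x_1=(\cot\alpha,1),\qquad x_2=(\cot\beta,1),\qquad
w=(\cot\omega,1).
\]
The circle through $y,x_1,x_2$ has the equation $|p|^2=\langle a,p\rangle$, where
\[
a=(\cot\alpha+\cot\beta,\,1-\cot\alpha\cot\beta)
=\frac{(\sin(\alpha+\beta),\,-\cos(\alpha+\beta))}{\sin\alpha\sin\beta}.
\]
So its tangent at $y$ has the direction $e(\alpha+\beta)$. We translate and
dilate the four points so that this circle becomes the unit circle. Then
$|y|=|x_1|=|x_2|=1$, $w\in\,]x_1,x_2[$, and
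\begin{equation}
\begin{array}{l}
x_1-x_2\text{ and }y-w\text{ are tight;}\\
y-x_1,\ y-x_2\text{ and the vectors orthogonal to }y\text{ are not tight.}
\end{array}\label{tight}
\end{equation}
Moreover,
\begin{equation}
|\langle e(0),u\rangle|\leq\nm{u}\qquad\text{for all }u\in\R^2. \label{support}
\end{equation}
Indeed, the Hahn--Banach theorem gives $\xi$ with $\langle\xi,e(0)\rangle=1$ and
$|\langle\xi,u\rangle|\leq\nm{u}\leq|u|$ for all $u$, and this forces $\xi=e(0)$.

\emph{Step 2: the function.} Let $\Delta$ be the triangle with vertices
$y,x_1,x_2$, and put
\[
q(p)=|p|^2-1,\qquad B(p,x)=\langle\nabla q(p),p-x\rangle=|p-x|^2+q(p)-q(x).
\]
On $\Delta$ we have $q\leq0$, with equality only at the vertices. We claim that
there are $\eta\in\,]0,1[$ and a closed disc $U$ of positive radius, centered at
$y$ and disjoint from $[x_1,x_2]$, such that
\begin{equation}
(1-\eta)B(p,x)\geq\nm{p-x}^2\quad\text{if }p\in\Delta\cap U,\ x\in\Delta,\
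q(x)\leq q(p). \label{slack}
\end{equation}
If not, there are $p_k,v_k\in\Delta$ with $p_k\rightarrow y$,
$q(v_k)\leq q(p_k)$ and $d_k=|p_k-v_k|>0$, such that $u_k=(p_k-v_k)/d_k$
satisfies
\[
\Big(1-\frac1k\Big)\Big(1+\frac{q(p_k)-q(v_k)}{d_k^2}\Big)<\nm{u_k}^2\leq1.
\]
Hence $\nm{u_k}\rightarrow1$ and $(q(p_k)-q(v_k))/d_k^2\rightarrow0$. Along a
subsequence, $u_k$ tends to a tight vector $u$, and $v_k$ tends to a point $v$
with $q(v)=0$, that is, to a vertex. If $v=x_i$, then $u$ is parallel to
$y-x_i$. If $v=y$, then
\[
2\langle y,u\rangle=\lim_k\langle p_k+v_k,u_k\rangle
=\lim_k\frac{q(p_k)-q(v_k)}{d_k}=0.
\]
Both cases contradict \eqref{tight}, and the claim follows.

As $\delta\rightarrow0$, the compact sets $\{p\in\Delta:q(p)\geq-\delta\}$ shrink
to the set of vertices. Also, $B(x_i,y)=|x_i-y|^2>\nm{x_i-y}^2$ by
\eqref{tight}. We can therefore fix $\delta>0$ such that $q<-\delta$ at $w$ and
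on $\Delta\cap\partial U$, and
\begin{equation}
B(p,x)\geq\nm{p-x}^2\quad\text{if }p\in\Delta\setminus U,\ x\in\Delta\cap U,\
q(p)\geq-\delta,\ q(x)\geq-\delta. \label{far}
\end{equation}
For $s\leq0$ let $\varphi(s)=s-\frac{\eta}{2\delta}\max\{s+\delta,0\}^2$. Then
$\varphi(s)\leq s$ and $1-\eta\leq\varphi'(s)\leq1$. Define $h=\varphi\circ q$ on
$\Delta\cap U$ and $h=q$ on $\Delta\setminus U$. The two formulas agree near
$\Delta\cap\partial U$, so $h$ is continuous on $\Delta$ and differentiable in
its interior. Outside the set $W=\{p\in\Delta\cap U:q(p)>-\delta\}$ we have $h=q$
and $\nabla h=\nabla q$.

Let $p,x$ be interior points of $\Delta$ with $h(x)\leq h(p)$. We check that
$\langle\nabla h(p),p-x\rangle\geq\nm{p-x}^2$.
\begin{itemize}
\item If $p\in W$, then $\varphi(q(x))\leq h(x)\leq\varphi(q(p))$. So
$q(x)\leq q(p)$, and we use \eqref{slack} and $\varphi'\geq1-\eta$.
\item If $p\notin W$ and $x\notin W$, then $q(x)\leq q(p)$, and so
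$B(p,x)\geq|p-x|^2\geq\nm{p-x}^2$.
\item If $p\notin W$ and $x\in W$, then $q(p)\geq h(x)>-\delta$. So $p\notin U$,
and we use \eqref{far}.
\end{itemize}
By Theorem \ref{th:BN}, $h$ is strongly quasiconvex on $\Delta$ with modulus $2$
for the norm $\nm{\cdot}$.

\emph{Step 3: the family.} Let $c=h(y)=-\eta\delta/2$. As $q(w)<c<q(x_i)$, there
are points $x_i'\in\,]w,x_i[$ with $h(x_i')=q(x_i')=c$, $i=1,2$. For small
$\varepsilon>0$, the point $z=w+\varepsilon(y-w)$ lies outside $U$. It is the
barycenter of a family $\mu$ with points $x_1',x_2',y$, in which $y$ has weight
$\varepsilon$. The variance of $\mu$ for the norm $|\cdot|$ equals the weighted
mean of $q$ minus $q(z)$, that is, $(1-\varepsilon)c-h(z)$. By \eqref{tight},
$\nm{y-z}=|y-z|$. Since $x_i'-w$ is parallel to $e(0)$ and $|y-w|\leq2$,
\eqref{support} gives
\[
\nm{x_i'-z}^2\geq\langle e(0),x_i'-z\rangle^2\geq|x_i'-z|^2-4\varepsilon^2.
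\]
Therefore $h(z)+\Var(\mu)\geq(1-\varepsilon)c-4\varepsilon^2$. Because $c<0$, the
right-hand side is greater than $c$ for small $\varepsilon$. As $h=c$ at the
three points of $\mu$, inequality \eqref{jensen} fails.

\medskip

$(b)$ Inner product spaces have the property by Theorem \ref{th:inner}.
Conversely, the sandwich property with constant $1$ implies \eqref{jensen}: take
$c=\max_ih(x_i)$ and apply \eqref{sc-jensen} to $g$. We conclude by $(a)$.

\medskip

$(c)$ $(\Leftarrow)$: A multiple $\psi$ of the square of the equivalent norm is
strongly convex with modulus $2$ for $\nm{\cdot}$, and $\psi\leq A\nm{\cdot}^2$
for some $A\geq1$. Let $h$ be strongly quasiconvex with modulus $\gamma$. For
$a,z\in S_c$, let $M_a(z)$ be the supremum of $\sum_i\lambda_i\psi(x_i-a)$ over
the families in $S_c$ with barycenter $z$. By \eqref{universal}, these families
have variance at most $\frac{10}{\gamma}(c-h(z))$. So $M_a$ is finite, and
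$M_a(a)\leq\frac{10A}{\gamma}(c-h(a))$. Moreover, $M_a(z)\geq\psi(z-a)$, and
$M_a$ is concave as in the proof of Theorem \ref{th:inner}. Hence
\[
g_a(z)=c+\frac{\gamma}{10A}\big(\psi(z-a)-M_a(z)\big)
\]
is strongly convex with modulus $\frac{\gamma}{5A}$, and satisfies $g_a\leq c$
and $g_a(a)\geq h(a)$. The function $g=\sup_{a\in S_c}g_a$ gives the sandwich
property with constant $\frac1{5A}$.

$(\Rightarrow)$: Let $X$ have the sandwich property with constant $\kappa$. We
first construct a bounded strongly convex function on the closed unit ball
$B_X$. Fix $b\in X$ and $f\in X^*$ with $\nm{f}=1$ and $f(b)=\nm{b}=2$. Let $Y$
be a finite-dimensional subspace containing $b$, let $|\cdot|\geq\nm{\cdot}$ be a
Euclidean norm on $Y$, and consider the compact convex set
\[
\Gamma=\{su:0\leq s\leq1,\ u\in b+B_Y\}.
\]
On $b+B_Y$ we have $1\leq f(u)\leq\nm{u}\leq3$. Hence $\nm{x}^2\leq9f(x)$ on
$\Gamma$, and there is $\varepsilon>0$ such that $3\varepsilon|x|\leq f(x)$ on
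$\Gamma$. Put
\[
k(x)=3\varepsilon\Big(\sqrt{\varepsilon^2+|x|^2}-\varepsilon\Big)-10f(x).
\]
Then $k(0)=0$, $\nabla k(0)=-10f$, and $k\leq-9f<0$ on $\Gamma\setminus\{0\}$.
The Hessian of $k$ with respect to $|\cdot|$ is positive definite everywhere and
equals $3I$ at $0$. Thus there are $m\in\,]0,1]$ and $\rho>0$ such that
\begin{equation}
\langle\nabla k(p),p-x\rangle\geq m\nm{p-x}^2\quad\text{if }p,x\in\Gamma,\
k(x)\leq k(p), \label{kgrad}
\end{equation}
where $m$ can be replaced by $1$ if $|p|,|x|\leq\rho$. For $x\in\Gamma$ with
$|x|\geq\rho$ we have $\langle\nabla k(0),-x\rangle=10f(x)>\nm{x}^2$. By
compactness, $m$ can therefore be replaced by $1$ in \eqref{kgrad} for all $p$ in
a neighborhood of $0$, and hence whenever $k(p)\geq-2\delta$, for some
$\delta>0$.

Choose $\varphi\in C^1(\R)$ such that $\varphi'\geq1$, $\varphi(s)=s$ for
$s\geq-\delta$, and $\varphi'(s)\geq1/m$ for $s\leq-2\delta$. Then
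$h=\varphi\circ k$ is nonpositive on $\Gamma$ and satisfies \eqref{grad} there
with $\gamma=2$. By Theorem \ref{th:BN}, applied in $Y$, and the sandwich
property, there is a function $g_Y$ on $\Gamma$, strongly convex with modulus
$2\kappa$, with $h\leq g_Y\leq0$. For $u\in b+B_Y$ and $0<s<1$, convexity gives
$h(su)\leq g_Y(su)\leq sg_Y(u)$. Dividing by $s$ and letting $s\rightarrow0$, we
get
\[
g_Y(u)\geq-10f(u)\geq-30,
\]
a bound that does not depend on $Y$. Extend the functions $g_Y(b+\cdot)$ from
$B_Y$ to $B_X$ by zero, and direct the subspaces $Y$ by inclusion. By
Tychonoff's theorem, the resulting net has a cluster point
$g\in[-30,0]^{B_X}$. Any two points of $B_X$ eventually belong to $B_Y$, so $g$
is strongly convex on $B_X$ with modulus $2\kappa$.

We pass from $g$ to a norm through a sublevel set, as is customary (compare
\cite{BGHV}). The function $G(x)=\frac12(g(x)+g(-x))-g(0)$ is even and strongly
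convex with modulus $2\kappa$, vanishes at $0$, and satisfies
$\kappa\nm{x}^2\leq G(x)\leq30$. Being convex and bounded on $B_X$, it is
Lipschitz on $\frac12B_X$ with some constant $L\geq1$. The closed symmetric
convex set $S=\{x\in B_X:G(x)\leq\frac\kappa9\}$ lies between
$\frac{\kappa}{270}B_X$ and $\frac13B_X$, so it is the unit ball of an equivalent
norm $N$. Let $x,y\in S$ and $u=\frac12(x+y)$. Write $u=N(u)v$ with $N(v)=1$.
Then $v$ is a boundary point of $S$, so $G(v)=\frac\kappa9$, and
\[
\frac\kappa4\nm{x-y}^2\leq\frac{G(x)+G(y)}{2}-G(u)\leq G(v)-G(u)
\leq L\big(1-N(u)\big).
\]
Hence $N$ has modulus of convexity of power type $2$.
\end{proof}

\begin{remark}
By Theorems \ref{th:inner} and \ref{th:spaces}$(a)$, inequality \eqref{jensen}
holds for all strongly quasiconvex functions with modulus $\gamma$ exactly when
$X$ is an inner product space. We do not know the largest constant that can
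replace $\frac1{10}$ in \eqref{universal} for all normed spaces.
\end{remark}

Our last result concerns the size of sublevel sets. If $h$ is strongly
quasiconvex with modulus $\gamma$ and has a minimizer $x^*$, then
$h(x^*)+\frac\gamma4\nm{y-x^*}^2\leq c$ for all $y\in S_c$ (\cite[Corollary
9]{HL}, \cite[Theorem 5.1]{NS}), and the factor $\frac14$ is optimal
\cite[Remark 3.2]{MHSL}. In a Hilbert space this factor doubles if the center is
allowed to depend on the level, and no minimizer is needed.

\begin{corollary}
Let $h$ be strongly quasiconvex with modulus $\gamma$ and bounded below on a
convex subset $C$ of a Hilbert space $X$. For every $c$ with $S_c\neq\emptyset$
there is $m_c\in X$ such that
\[
\inf_Ch+\frac\gamma2\nm{y-m_c}^2\leq c,\qquad\forall~y\in S_c.
\]
If $X\neq\{0\}$, the constant $\frac\gamma2$ is optimal.
\end{corollary}

\begin{proof}
Define $R\geq0$ by $R^2=\frac2\gamma(c-\inf_Ch)$. For a nonempty finite set
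$F\subseteq S_c$, let $m$ minimize $\max_{x\in F}\nm{x-\cdot}^2$, and let $r^2$
be the minimum. By the optimality condition for a maximum of smooth convex
functions, $m$ is a convex combination of points of $F$ at distance $r$ from
$m$. This family has variance $r^2$, so \eqref{jensen} gives
$h(m)\leq c-\frac\gamma2r^2$, and $r\leq R$. Thus the closed balls of radius $R$
centered at the points of $S_c$ have the finite intersection property. They are
weakly compact, so they have a common point $m_c$. The function
$\frac\gamma2\nm{\cdot}^2$ on $X$ shows that the constant cannot be increased.
\end{proof}

\end{document}
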